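# The Exact Range of Wigner–Dyson Universality for Gaussian Matrix Pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pencil $H-\lambda W$, where $H$ is an $N\times N$ matrix from the Gaussian Orthogonal Ensemble (GOE) and $W$ is any deterministic positive definite matrix, with eigenvalues $w_1\le\dots\le w_N$. The spectrum is unfolded by its mean counting function and sampled at a uniformly chosen point. We prove that the local statistics converge to those of the GOE if and only if $N^{-1}\sum_j(1-w_j/w_{j+1})\to0$. Thus every condition number $e^{o(N)}$ is admissible, whereas $w_j=e^{cj}$ is a counterexample for each $c>0$. We identify the local limit in this example in terms of the matrix Cauchy ensemble. To leading order in the length of a short window, the limiting probability of finding two levels in it never exceeds the GOE value. It is strictly smaller when the above average stays away from zero.

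## I. Introduction

The resonances of a network of inductors and capacitors solve a generalized eigenvalue problem $Hx=\lambda Wx$, with $H$ real symmetric and $W$ positive definite. Fyodorov [1] treated two random problems of this kind by the supersymmetry method: a fully connected network, and a GOE matrix $H$ paired with a fixed $W$. For both he obtained the mean density and the Wigner–Dyson two-point function.

Close relatives of the network problem are now understood rigorously. Random Laplacians have GOE statistics in the bulk [2] and Poisson statistics for the extreme eigenvalues [3].

Less is known about the second problem. The only condition placed on $W$ in [1] is positivity, but the saddle-point calculation treats sums over the eigenvalues of $W$ as being of order $N$. In the eigenbasis of $W$, the matrix $W^{-1/2}HW^{-1/2}$ has independent entries with variances proportional to $1/(w_iw_j)$. Bounded condition numbers are therefore covered by the theory of Wigner-type matrices [4], which assumes a bounded solution of the Dyson equation. Variance profiles with vanishing blocks can produce singularities and new statistics at the origin [5]. These results do not say which matrices $W$ preserve universality across the spectrum. We answer that question for Gaussian $H$.

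Let $H$ have density proportional to $\exp(-N\operatorname{Tr}H^2/4)$. By orthogonal invariance we take $W=\operatorname{diag}(w_1,\dots,w_N)$, with $0<w_1\le\dots\le w_N$ depending on $N$ in any way. Write $n(V)$ for the number of negative eigenvalues of $H-V$. Then $n(\lambda W)$ counts the eigenvalues $\lambda_a$ of the pencil below $\lambda$. Its mean $\mathcal N(\lambda)=\mathbb E\,n(\lambda W)$ increases continuously and strictly from $0$ to $N$.

With $y$ uniform on $(0,1)$ and independent of $H$, define

$$
\Xi_N=\sum_a\delta_{\mathcal N(\lambda_a)-Ny},\qquad p_N(s)=\mathbb P\{\Xi_N([0,s))\ge2\},\qquad \Delta_N=\frac1N\sum_{j<N}\Big(1-\frac{w_j}{w_{j+1}}\Big).
$$

Let $\mathrm{Sine}_1$ be the common bulk limit, with unit density, of the GOE and the circular orthogonal ensemble (COE). Its two-point function is $\pi^2|x|/6+O(|x|^3)$, and its three-point function vanishes continuously on the diagonal [6]. So the probability $p_*(s)$ that it has at least two points in $[0,s)$ satisfies

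$$
p_*(s)\le\frac{\pi^2s^3}{36}(1+Cs^2),\qquad p_*(s)\sim\frac{\pi^2s^3}{36}\quad(s\to0).\tag{1}
$$

**Theorem 1.** *Let $W=W_N$ be any sequence of deterministic positive definite matrices.*

*(a) $\Xi_N$ converges in law to $\mathrm{Sine}_1$ if and only if $\Delta_N\to0$.*

*(b) There is an absolute constant $C$ such that, for $0<s<1/4$,*

$$
\limsup_N p_N(s)\le\frac{\pi^2s^3}{36}(1+Cs^2).
$$

*(c) If $\Delta_N\ge c>0$ for all large $N$, there are $c',s_0>0$, depending only on $c$, such that for $0<s<s_0$,*

$$
\limsup_N p_N(s)\le(1-c')\frac{\pi^2s^3}{36}.
$$

Since $\Delta_N\le N^{-1}\ln(w_N/w_1)$, the Wigner–Dyson law holds for every $W$ of subexponential condition number. The choice $w_j=e^{cj}$ gives $\Delta_N\to1-e^{-c}$, so no larger class defined by a bound on the condition number is possible. By (b), no choice of $W$ makes $\Xi_N$ Poissonian.

The mechanism is as follows. A level near $\lambda$ is moved mainly by the modes for which $\lambda w_j$ is of order one. If there are many of them, their effect averages to a scalar shift. If there are boundedly many, the other modes act on them as a random Cauchy matrix.

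The number of active modes may diverge arbitrarily slowly. The factors $N^\epsilon$ usual in eigenvector estimates for deformed Wigner matrices, such as [7], would then be too costly. We use instead an exact Kac–Rice formula, whose Hermitian version is studied in [8]. We combine it with the angular Gaussian envelope used to simulate Bingham distributions [9].

The Cauchy law for blocks of the resolvent goes back to Brouwer [10], with further results in [11]. We include a proof of the case we need and claim no novelty for it. Correlations between spectra differing by a finite-rank perturbation were computed by supersymmetry in [12].

We use three published estimates.

* **Density bounds** [13, Theorems 1 and 2]. For every real symmetric $V$, the number $X$ of eigenvalues of $H-V$ in an interval $I$ satisfies $\mathbb EX\le CN|I|$ and $\mathbb P(X\ge k)\le(CN|I|)^k/k!$.
* **Dyson Brownian motion** [14, Theorem 2.2, a special case]. Let $A$ be deterministic and real symmetric, with $\|A\|\le N^C$. Suppose its normalized Stieltjes transform satisfies $c\le\operatorname{Im}m_A(E+i\eta)\le C$ for $|E|\le N^{-1/100}$ and $N^{-1/10}\le\eta\le10$. Then the correlation functions of $A+N^{-1/40}H$ at zero, scaled by the density of the corresponding free convolution, converge to those of $\mathrm{Sine}_1$.
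* **Number variance** [15, Theorems 1 and 7]. For the GOE and COE, the number of levels in an interval of length $x$ has variance at most $C\ln(2+x)$. Length is measured in mean spacings, taken at the centre of the spectrum for the GOE.

Section II treats the mean density for arbitrary $W$. Sections III and IV obtain the two kinds of local limit, and Sec. V proves Theorem 1. A statement proved along every sequence satisfying given bounds holds uniformly under those bounds, and we use this without further comment.

## II. Mean spectral density of an arbitrary regular pencil

Let $V=\operatorname{diag}(v_j)$ be real, and write $\langle f\rangle=N^{-1}\sum_jf_j$. We follow Biane's description of free convolution with the semicircle law [16].

For real $\tau$, let $q_\tau\in[0,1]$ be the least nonnegative number for which $D_\tau=(V-\tau)^2+q_\tau^2$ satisfies $\langle D_\tau^{-1}\rangle\le1$. Equality holds when $q_\tau>0$. The number $q_\tau^2$ is the unique maximizer in

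$$
\Phi(\tau)=\frac12\max_{b\ge0}\big[\tau^2-b+\langle\ln((v-\tau)^2+b)\rangle\big].
$$

Put $h(\zeta)=\zeta-\langle(v-\zeta)^{-1}\rangle$. Then $\Phi'(\tau)=h(\tau+iq_\tau)$ and $|\Phi'(\tau)-\tau|\le1$. Where $q_\tau>0$, the derivative $h'$ at $\tau+iq_\tau$ satisfies $|h'-1|\le1$ and

$$
\operatorname{Re}h'=2q_\tau^2\langle D_\tau^{-2}\rangle\ge2q_\tau^2.
$$

Since $\Phi''=h'\,(1+i\,dq_\tau/d\tau)$ is real, this gives

$$
2q_\tau^2\le\Phi''=\frac{|h'|^2}{\operatorname{Re}h'}\le2,\qquad\Big|\frac{dq_\tau}{d\tau}\Big|\le\frac1{2q_\tau^2}.\tag{2}
$$

On intervals where $q_\tau=0$ we have $\Phi''=1-\langle D_\tau^{-1}\rangle\in[0,1]$, with finitely many zeros. Hence $\Phi$ is strictly convex.

Let $t$ be its minimum point, and set $q=q_t$, $D=D_t$ and $\zeta=t+iq$. This is the only root of $h$ with $\operatorname{Im}\zeta\ge0$ and $\langle|v-\zeta|^{-2}\rangle\le1$. It depends continuously on $V$, and $|\zeta|\le1$. For $V=\lambda W$, the equation $h(\zeta)=0$ is the saddle-point system of [1].

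When $q>0$, differentiation of this equation and elementary estimates give

$$
|d\zeta|\le\frac1{2q^2}\Big\langle\frac{|dv|}D\Big\rangle,\qquad\frac{q^2}3(1+v_j^2)\le D_j\le2(1+v_j^2).\tag{3}
$$

Thus $q^5$ is Lipschitz, with an absolute constant, in the metric $\langle|\arctan v-\arctan v'|\rangle$. Likewise $\zeta$ is uniformly Lipschitz near matrices with $q\ge\delta$. If the first $k$ entries tend to $0$ and the others to $+\infty$, then $\zeta\to i\sqrt{k/N}$. Therefore, for $V\ge0$ and every $k$,

$$
\big|q^5-(k/N)^{5/2}\big|\le\frac CN\Big(\sum_{j\le k}\arctan v_j+\sum_{j>k}\arctan v_j^{-1}\Big).\tag{4}
$$

Next define the continuous function

$$
\mathcal M(V)=1-\frac1\pi\big[\langle\arg(v-t+iq)\rangle-tq\big],\qquad\arg\in[0,\pi].
$$

The bracket is the imaginary part of $\langle\ln(v-\bar\zeta)\rangle+\bar\zeta^2/2$, which is stationary in $\bar\zeta$. Hence

$$
d\mathcal M=\frac q\pi\langle dv/D\rangle.
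$$

This remains true across intervals where $q=0$, since $\mathcal M$ is then an integer multiple of $1/N$.

Along the line $V+E$, the derivative is $q/\pi$. This is the density at $E$ of the free convolution of the spectrum of $-V$ with the semicircle law [16]. So $\mathcal M(V)$ is the mass of that measure on the negative axis. Along the line $\lambda W$, the derivative is the probability density found in [1]:

$$
\rho(\lambda)=\frac q\pi\Big\langle\frac wD\Big\rangle=\frac{2tq}{\pi\lambda}.\tag{5}
$$

Here we used the real part of $h(\zeta)=0$, namely $t(1+\langle D^{-1}\rangle)=\langle v/D\rangle$. It also shows that $t/\lambda>0$ for $\lambda\ne0$.

We need a standard estimate that is uniform in $V$. For $0<\sigma\le1$, let $G=(\sqrt\sigma H-V-z)^{-1}$ and $m_N=N^{-1}\operatorname{Tr}G$. Let $m_\sigma(z)$ be the solution in the upper half-plane of $m=-\langle(v+z+\sigma m)^{-1}\rangle$. For $\eta=\operatorname{Im}z\ge N^{-1/10}$ and large $N$,

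$$
\mathbb P(|m_N-\mathbb Em_N|>x)\le4e^{-N^2\eta^4x^2/C},\qquad|\mathbb Em_N-m_\sigma|\le\frac CN(\eta^{-3}+\eta^{-6}).\tag{6}
$$

The first bound is Gaussian concentration. For the second, Gaussian integration by parts gives

$$
-(V+z+\sigma\mathbb Em_N)\,\mathbb EG=1+\sigma\mathbb E[(m_N-\mathbb Em_N)G]+\sigma N^{-1}\mathbb EG^2.
$$

Thus $\mathbb Em_N+\epsilon=-\langle(v+z+\sigma\mathbb Em_N)^{-1}\rangle$, with $|\epsilon|\le CN^{-1}(\eta^{-3}+\eta^{-4})$. By uniqueness the left side equals $m_\sigma(z-\sigma\epsilon)$. The bound $|m_\sigma'(z)|\le(\operatorname{Im}z)^{-2}$ finishes the proof of (6).

The following lemma shows that few levels have small $q$, however many edges and gaps the spectrum has.

**Lemma 1.** *Let $\Lambda=\mathcal N^{-1}(Ny)$. For every sequence $W$ and every $\delta>0$,*

$$
\limsup_N\mathbb P\{q(\Lambda W)\le\delta\}\le2\delta.
$$

*Proof.* We first establish a sum rule. For $\operatorname{Im}\lambda>0$, the equation $m=-\langle(\lambda w+m)^{-1}\rangle$ has no real root. Clear denominators and let $\lambda\to i\infty$. Then $N$ roots lie near the points $-\lambda w_j$, and one lies near $-\langle w^{-1}\rangle/\lambda$. So for all $\lambda$ in the upper half-plane there is exactly one root $m(\lambda)$ with positive imaginary part, and it is holomorphic.

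Taking imaginary parts gives $\langle|\lambda w+m|^{-2}\rangle\le1$. Hence $|m|\le1$ and $m=O(1/|\lambda|)$ at infinity. Moreover, $m$ extends continuously to the real axis, with value $-\bar\zeta(\lambda W)$. Since $m(0)=i$, Cauchy's theorem for $m(\lambda)/\lambda$ gives $\int(t/\lambda)\,d\lambda=\pi$. By (5),

$$
\int_{q>0}\frac{\rho(\lambda)}{q}\,d\lambda\le2.\tag{7}
$$

Now take $\sigma=1$ in (6) and integrate real parts along the imaginary axis from $i\eta_0$ to $i\infty$, where $\eta_0=N^{-1/10}$. The mean spectral measure of $H-V$ and the free convolution then have integrals of $\arctan(E/\eta_0)$ that differ by $O(N^{-1/2})$. Both measures have bounded densities. Therefore $\mathbb En(V)/N-\mathcal M(V)\to0$ uniformly in $V$.

Let $\Lambda_0$ be the $y$-quantile of $\rho$. We have just shown that $\mathcal M(\Lambda W)-\mathcal M(\Lambda_0W)\to0$ uniformly. Along the line $\lambda W$, (3) gives $|d(q^4)|\le2\pi\,d\mathcal M$. Hence $q(\Lambda W)-q(\Lambda_0W)\to0$ uniformly. Finally, (7) and Markov's inequality give $\mathbb P\{q(\Lambda_0W)\le\delta\}\le2\delta$. ∎

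## III. Wigner–Dyson universality when many modes are active

Let $du$ be the uniform probability measure on the unit sphere, and let $J$ be the adjugate of $H-V$. Put

$$
F(u)=\mathbb E|u^TJu|,\qquad\kappa_V(du)=c_N\exp\Big\{-\frac N2|Vu|^2+\frac N4(u^TVu)^2\Big\}F(u)\,du.
$$

For a suitable constant $c_N$, the mean intensity of the eigenpairs $(\mu,u)$ of $H-V$ is $\kappa_{V+\mu}(du)\,d\mu$.

To see this, write $H-V=\mu uu^T+Y$, with $Y$ acting on $u^\perp$. The Jacobian is a constant times $|\det(Y-\mu)|$. Also

$$
\operatorname{Tr}H^2=2|Hu|^2-(u^THu)^2+\operatorname{Tr}H_\perp^2,\qquad Hu=(V+\mu)u,
$$

where $H_\perp$ is the compression of $H$ to $u^\perp$. It remains to integrate over $H_\perp$, using $\det M_\perp=u^T\operatorname{adj}(M)u$.

The density bounds show that $\kappa_V$ has total mass at most $CN$. Differentiating a smoothed counting function along a segment, and then removing the smoothing, gives

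$$
\mathbb E|n(V+B)-n(V)|\le\int_0^1dx\int|u^TBu|\,\kappa_{V+xB}(du).\tag{8}
$$

**Lemma 2.** *Suppose $q(V)\ge\delta$ and $N\ge N_0(\delta)$. Let $\ell_j\ge0$ with $\sum\ell_j=1$, and put $b_j=ND_j\ell_j$. Then*

$$
\int\Big|\sum_jb_ju_j^2-1\Big|\,\kappa_V(du)\le C_\delta N\big(\max_j\ell_j^{1/2}+N^{-1/3}\big).
$$

*Proof.* It suffices to bound the average with respect to $\kappa_V$ normalized to mass one. Constants below may depend on $\delta$.

A Gaussian integration shows that $\kappa_V$ is proportional to the $u$-marginal of

$$
\exp\{-\tfrac N2(\tau^2+|(V-\tau)u|^2)\}F(u)\,du\,d\tau.
$$

Let $g$ be centred Gaussian with covariance $(ND_\tau)^{-1}$, and let $S_\tau=u^TD_\tau u$. The direction $u=g/|g|$ has law $\Pi_\tau(du)=(\det D_\tau)^{1/2}S_\tau^{-N/2}du$. The joint measure is therefore proportional to

$$
e^{-N\Phi(\tau)}\,\omega(S_\tau)F(u)\,\Pi_\tau(du)\,d\tau,\qquad\omega(S)=(Se^{1-S})^{N/2}.\tag{9}
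$$

Note that $(1+S^2)\omega(S)\le C$. Also $S_\tau=\xi/|g|^2$, where $N\xi=Ng^TD_\tau g$ is chi-squared with $N$ degrees of freedom.

The factor $F$ need not be computed. All $L^p$ norms of a Gaussian quadratic form are comparable, with constants independent of the dimension. Minkowski's inequality thus gives

$$
\|F(g)\|_4\le CF_\tau,\qquad F_\tau=\mathbb EF(g).\tag{10}
$$

*The region $|\tau-t|\le N^{-1/3}$.* By (2), $D_{\tau,j}/D_j=1+O(N^{-1/3})$. Moreover, $\mathbb E|g|^2=1$ and $\operatorname{Var}|g|^2\le C/N$. Thus, with probability as close to one as we wish, $|g|^2\le2$ and $|S_\tau-1|\le CN^{-1/2}$. On this event $\omega(S_\tau)\ge c$. By (10) and the Paley–Zygmund inequality, $F(g)\ge F_\tau/2$ with probability bounded below. Hence

$$
\int\omega(S_\tau)F(u)\,\Pi_\tau(du)\ge cF_\tau.\tag{11}
$$

On the other hand, $\omega(S_\tau)|g|^{-4}\le C\xi^{-2}$, which is bounded in $L^4$. Hölder's inequality gives

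$$
\begin{aligned}
\int\omega(S_\tau)F(u)\Big|\sum b_ju_j^2-1\Big|\Pi_\tau(du)
&\le CF_\tau\Big\|\sum b_jg_j^2-|g|^2\Big\|_2\\
&\le CF_\tau\big(\max_j\ell_j^{1/2}+N^{-1/3}\big).
\end{aligned}
$$

Together with (11), this is the required bound conditionally on $\tau$.

*The remaining region.* Put $\Gamma=\mathbb E\|D^{-1/2}JD^{-1/2}\|$. For all $u$ and $\tau$,

$$
F(u)\le\Gamma S_t,\qquad\sum b_ju_j^2\le NS_t,\qquad S_t\le2S_\tau+2(\tau-t)^2+1.
$$

By (2) and convexity, $\Phi(\tau)-\Phi(t)\ge cN^{-1/3}|\tau-t|$ in this region. Its contribution to the integral against (9) is therefore at most $CN\Gamma e^{-N\Phi(t)-cN^{1/3}}$.

For a standard Gaussian vector $\gamma$ and symmetric $A$, comparison of the $L^1$ and $L^2$ norms gives $\mathbb E|\gamma^TA\gamma|\ge c\|A\|$. Hence $F_\tau\ge c\Gamma/N$ for $|\tau-t|\le N^{-1/2}$. By (2) and (11), the total mass of (9) is at least $cN^{-3/2}\Gamma e^{-N\Phi(t)}$. The remaining region is thus negligible. ∎

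Take $\ell$ concentrated at one index. Then Lemma 2 and (3) give $\int u_j^2\,d\kappa_V\le C_\delta/(1+v_j^2)$. By (8), if $q\ge\delta$ on the segment joining two diagonal matrices, then

$$
\mathbb E|n(V')-n(V)|\le C_\delta\sum_j|\arctan v_j'-\arctan v_j|.\tag{12}
$$

**Theorem 2.** *Let $\lambda=\lambda^{(N)}>0$ satisfy $\liminf q(\lambda W)>0$ and $R=N\lambda\rho(\lambda)\to\infty$. Then the points $N\rho(\lambda)(\lambda_a-\lambda)$ converge in law to $\mathrm{Sine}_1$, and their mean counts in bounded intervals converge to the lengths of the intervals. The points $\mathcal N(\lambda_a)-\mathcal N(\lambda)$ also converge to $\mathrm{Sine}_1$.*

*Proof.* Let $V=\lambda W$, with $q\ge\delta$. For fixed real $x$, put

$$
V_0=V+\frac{\pi x}{Nq},\qquad V_1=V+\frac xRV.
$$

We first show that $n(V_0)-n(V)$ converges to the counting function of $\mathrm{Sine}_1$, jointly for finitely many $x$ and in expectation. By (12) we may truncate the entries of $V$ at $N^3$. Write

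$$
H-V=A+N^{-1/40}H'',\qquad A=\sqrt\sigma H'-V,\qquad\sigma=1-N^{-1/20},
$$

with independent GOE matrices $H'$ and $H''$.

Since $|h'(\zeta)|\ge2\delta^2$, the implicit function theorem gives $m_\sigma(z)=-\bar\zeta+O(|z|+1-\sigma)$ for $|z|\le c_\delta$. Also $|m_\sigma|\le\sigma^{-1/2}$, and $\eta\operatorname{Im}m_\sigma(E+i\eta)$ increases with $\eta$. By (6) and a net argument, with probability tending to one, $m_A-m_\sigma=o(1)$ uniformly for $|E|\le1$ and $N^{-1/10}\le\eta\le10$. On this event $A$ meets the hypotheses of [14], apart from a negligible event on which $\|H'\|$ is large.

The map $m\mapsto m_A((1-\sigma)m)$ sends any fixed small disc about $-\bar\zeta$ into itself. Its fixed point shows that the relevant free convolution has density $q/\pi+o(1)$ at zero. Convergence in law now follows from [14], since $\mathrm{Sine}_1$ is determined by its correlation functions. The density bounds give uniform integrability, so the expectations converge too.

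It remains to compare $V_0$ with $V_1$. For a unit vector $u$,

$$
u^T(V_1-V_0)u=\frac{\pi x}{Nq}\Big(\sum_jb_ju_j^2-1\Big),\qquad b_j=\frac{Nqv_j}{\pi R}.
$$

By (5), the numbers $\ell_j=b_j/(ND_j)$ sum to one. By (3), each is at most $C_\delta/R$.

Along the segment from $V_0$ to $V_1$, the entries are $v_j+o(1)(1+v_j)$. Thus $\zeta$ changes by $o(1)$, and each $D_j$ changes by a factor $1+o(1)$, uniformly in $j$. Lemma 2 applies along the segment after multiplying $b$ by $1+o(1)$. Then (8) gives $\mathbb E|n(V_1)-n(V_0)|\to0$, which proves the first assertion.

In particular, $\mathcal N(\lambda+\lambda x/R)-\mathcal N(\lambda)\to x$. The convergence is locally uniform by monotonicity, which proves the last assertion. ∎

## IV. Spectral properties of a steeply graded pencil

An $m\times m$ *Cauchy matrix* is a real symmetric matrix $K$ with density proportional to $\det(1+K^2)^{-(m+1)/2}$. Its Cayley transform $U_K=(1-iK)^{-1}(1+iK)$ is a COE matrix. Its inverse and its principal submatrices are again Cauchy matrices [10].

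For $a\in[0,\infty]^m$, let $\nu(a)$ be the number of negative eigenvalues of $K-\operatorname{diag}a$, with infinite entries understood as limits. Taking a Schur complement with respect to the large entries shows that $\nu$ is almost surely continuous at any given $a$.

**Lemma 3.** *Let $a\le a'$ entrywise, and put $\theta_i=\arctan a_i'-\arctan a_i$. Then*

$$
\mathbb E[\nu(a')-\nu(a)]=\frac1\pi\sum_i\theta_i.
$$

*If all $\theta_i<\pi/2$ and $T=\operatorname{diag}(\tan\theta_i)$, then*

$$
\mathbb P\{\nu(a')-\nu(a)\ge2\}\le\frac{e^{\operatorname{Tr}T^2}}{36\pi}\big[(\operatorname{Tr}T)^3-\operatorname{Tr}T^3\big].\tag{13}
$$

The bound does not depend on $m$, and its constant matches (1) when $\operatorname{Tr}T\approx\pi s$. Both features are needed in Sec. V.

*Proof.* Suppose first that the entries are finite and $T>0$. Put $\Theta=\operatorname{diag}(\arctan a_i)$ and

$$
\widetilde K=(K\sin\Theta+\cos\Theta)^{-1}(K\cos\Theta-\sin\Theta).
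$$

The Cayley transform of $\widetilde K$ is $e^{-i\Theta}U_Ke^{-i\Theta}$, so $\widetilde K$ is Cauchy. For $0\le x\le1$, the path $\tan(\Theta+\arctan xT)$ increases from $a$ to $a'$. The matrices $K-\tan(\Theta+\arctan xT)$ and $\widetilde K-xT$ have kernels of equal dimension. Hence $\nu(a')-\nu(a)$ has the law of $\nu(\tan\theta)-\nu(0)$. By continuity this holds for all $a\le a'$.

To find the mean, change one entry at a time. The increment is one exactly when $T_i(K^{-1})_{ii}>1$, which has probability $\theta_i/\pi$.

For (13) we may assume $T>0$ and $m\ge2$. We count the eigenvalues in $[0,1]$ of $X=T^{-1/2}KT^{-1/2}$. With $P=T^{-1}$, the density of $X$ is proportional to

$$
(\det P)^{(m+1)/2}|\det(X-iP)|^{-(m+1)}.
$$

Separate two eigenvalues by writing $X=O(\Omega\oplus X')O^T$, with $\Omega=\operatorname{diag}(x_1,x_2)$. The Jacobian is proportional to $|x_1-x_2|\prod_{l=1}^2|\det(X'-x_l)|$. Let $P_{11},P_{12},P_{21},P_{22}$ be the corresponding blocks of $O^TPO$. Then

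$$
\det(X-iP)=\det(\Omega-iP_{11})\det(X'-Z),\qquad Z=iP_{22}-P_{21}(\Omega-iP_{11})^{-1}P_{12}.
$$

Since $\operatorname{Im}(\Omega-iP_{11})^{-1}\le P_{11}^{-1}$, the matrix $B=\operatorname{Im}Z$ is positive, and

$$
\det B\ge\frac{\det P}{\det P_{11}},\qquad|\det(\Omega-iP_{11})|\ge\det P_{11}.\tag{14}
$$

For real $x$ we have the exact integral

$$
\int\frac{\det(X'-x)^2}{|\det(X'-Z)|^{m+1}}\,dX'=c_m\frac{|\det(Z-x)|^2}{(\det B)^{(m+3)/2}}.\tag{15}
$$

Indeed, substitute $X'=\operatorname{Re}Z+B^{1/2}K'B^{1/2}$ and put $Y=B^{-1/2}(x-\operatorname{Re}Z)B^{-1/2}$. For a Cauchy matrix $K'$ of size $m-2$, the expectation

$$
\mathbb E\frac{\det(K'-Y)^2}{\det(1+K'^2)\det(1+Y^2)}=4^{2-m}\,\mathbb E|\det(U_{K'}-U_Y)|^2
$$

does not depend on $Y$, by COE invariance. This proves (15).

Finally, for $x_1,x_2\in[0,1]$, the matrix $M=O(\Omega\oplus x_l1)O^T$ has norm at most one. Therefore

$$
\begin{aligned}
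|\det(\Omega-iP_{11})\det(Z-x_l)|&=|\det(M-iP)|\\
&=\det P\,\det\big(1+(T^{1/2}MT^{1/2})^2\big)^{1/2}\le\det P\,e^{\operatorname{Tr}T^2/2}.
\end{aligned}\tag{16}
$$

Apply Cauchy–Schwarz to the $X'$ integral, followed by (15), (16) and (14). The two-point function of $X$ then satisfies

$$
\rho_2(x_1,x_2)\le c_m'|x_1-x_2|\,e^{\operatorname{Tr}T^2}\det P\int(\det P_{11})^{-(m+3)/2}dO.
$$

Let $Q$ be a standard Gaussian $m\times2$ matrix. Polar coordinates for $T^{1/2}Q$ show that $\det P\int(\det P_{11})^{-(m+3)/2}dO$ is a constant multiple of

$$
\gamma(T)=\mathbb E\det(Q^TTQ)^{3/2}.
$$

Thus $\rho_2\le c_m''|x_1-x_2|e^{\operatorname{Tr}T^2}\gamma(T)$. At $x_1=x_2=0$, Cauchy–Schwarz and (14) are equalities, and (16) is an equality without its exponential factor. Consequently $\rho_2\sim c_m''|x_1-x_2|\gamma(T)$ near the origin.

We read off $c_m''$ from the case $T=1$. The COE normalization is $\mathcal Z_m=(2\pi)^m\Gamma(1+m/2)/\Gamma(3/2)^m$ [6]. For a COE matrix $U$ of size $m-2$, we have $\mathbb E|\det(1-U)|^2=m(m+1)/6$ [17]. The two-point function of the eigenphases is therefore asymptotic to

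$$
m(m-1)\frac{\mathcal Z_{m-2}}{\mathcal Z_m}\frac{m(m+1)}6|\phi_1-\phi_2|=\frac{m^3-m}{48\pi}|\phi_1-\phi_2|.
$$

Here $\phi=2\arctan x$, and $\gamma(1)=m^3-m$ by the Appendix. Hence $c_m''=1/(6\pi)$.

The probability in (13) is at most $\frac12\iint_{[0,1]^2}\rho_2\le e^{\operatorname{Tr}T^2}\gamma(T)/(36\pi)$. The Appendix proves that $\gamma(T)\le(\operatorname{Tr}T)^3-\operatorname{Tr}T^3$. ∎

We now connect Cauchy matrices to the Gaussian pencil. Fix integers $k=k_N\le N$ with $k/N\to\alpha>0$. We say that a sequence of positive diagonal matrices $V$ has *profile* $a\in[0,\infty]^{\mathbb Z}$ if

$$
v_{k+i}\to\sqrt\alpha\,a_i\ \text{ for every }i,\qquad\lim_{L\to\infty}\limsup_N\Big(\sum_{j\le k-L}v_j+\sum_{j>k+L}v_j^{-1}\Big)=0.\tag{17}
$$

Here $v_j=\infty$ for $j>N$. Let $\nu_L(a)$ be the function $\nu$ formed from a $2L\times2L$ Cauchy matrix and the entries $a_i$ with $-L<i\le L$.

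**Theorem 3.** *Let $V^0,\dots,V^p$ have profiles $a^0,\dots,a^p$ at the same $k$. The vector $(n(V^l)-n(V^0))_l$ converges in law. Its limit is the limit in law of $(\nu_L(a^l)-\nu_L(a^0))_l$ as $L\to\infty$. Moreover,*

$$
\mathbb E[n(V^l)-n(V^0)]\to\frac1\pi\sum_i(\arctan a_i^l-\arctan a_i^0).\tag{18}
$$

*Proof.* In each matrix, send the entries with $j\le k-L$ to zero and those with $j>k+L$ to infinity. By (4), $q\to\sqrt\alpha$ uniformly along the way. By (12) and (17), the resulting $L^1$ error in $n$ tends to zero when first $N\to\infty$ and then $L\to\infty$.

Let $H_{11}$ be the leading block of size $k-L$, and let $H_{22}$ be the next block of size $m=2L$. If $k+L>N$, extend $H$ by independent rows and columns. For each truncated matrix, $n$ is the sum of a term common to all $l$ and the number of negative eigenvalues of

$$
\Sigma-\operatorname{diag}(v^l_{k+i})_{-L<i\le L},\qquad\Sigma=H_{22}-H_{21}H_{11}^{-1}H_{12}.
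$$

We claim that $\Sigma/\sqrt\alpha$ converges in law to an $m\times m$ Cauchy matrix. Let $\mu_a$ be the eigenvalues of $H_{11}$, and put $x_a=N\sqrt\alpha\,\mu_a/\pi$. These points converge to $\mathrm{Sine}_1$. For independent standard Gaussian vectors $g_a\in\mathbb R^m$,

$$
-\Sigma/\sqrt\alpha=\sum_af(x_a)g_ag_a^T+o(1),\qquad f(x)=\frac1{\pi x}.
$$

For comparison, take an $N\times N$ Cauchy matrix $K_N$ and an independent standard Gaussian $N\times m$ matrix $Q$. By rotation invariance and the submatrix property, $N^{-1}Q^TK_NQ$ converges to the $m\times m$ Cauchy law. This matrix is a sum of the same form. Now $f(x)=N^{-1}\cot(\pi x/N)$, and the $x_a\in(-N/2,N/2)$ are rescaled COE eigenphases.

The terms with $|x_a|\le M$ have the same limit in both sums. In either sum, $\sum_{|x_a|>M}f(x_a)(g_ag_a^T-1)$ has second moment $O(1/M)$, because the mean density is bounded. The scalar $\sum_{|x_a|>M}f(x_a)$ has mean zero by symmetry. Integration by parts and the number variance bound show that its standard deviation is at most

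$$
C\int_M^\infty x^{-2}\sqrt{\ln(2+x)}\,dx.
$$

Letting $M\to\infty$ proves the claim, since the Cauchy law is symmetric.

For fixed $L$, the truncated differences therefore converge to $\nu_L(a^l)-\nu_L(a^0)$. They are bounded by $2L$, so their means converge as well. The uniform truncation estimate shows that these laws form a Cauchy sequence in total variation as $L\to\infty$, and that their limit is the limit of the original vector. Equation (18) follows from Lemma 3. ∎

For example, take $w_j=e^{cj}$ with $c>0$, and $0<\alpha<1$. At $\lambda=\sqrt\alpha\,e^{x-ck}$, the matrix $\lambda W$ has profile $a_i=e^{x+ci}$. Thus the points $\ln(\lambda_a/\sqrt\alpha)+ck$, for $\lambda_a>0$, converge to a point process depending only on $c$. Its intensity is

$$
\frac1{2\pi}\sum_{i\in\mathbb Z}\frac1{\cosh(x+ci)}.
$$

## V. Statistics sampled over the whole spectrum

We now prove Theorem 1. Replacing $H$ by $-H$ reflects the spectrum, so we may condition on $\Lambda>0$. The law of $\Lambda$ is then $2N^{-1}d\mathcal N$ on $(0,\infty)$.

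For $\beta=1$ and $\beta=\frac12$, put

$$
r_\beta(\lambda)=\sum_j\min\{\lambda w_j,(\lambda w_j)^{-1}\}^\beta,\qquad\text{so that}\qquad\int_0^\infty r_\beta\frac{d\lambda}\lambda=\frac{2N}\beta.\tag{19}
$$

On the set $\{q>\delta\}$, equations (3), (5) and (12) give

$$
c_\delta r_1\le N\lambda\rho(\lambda)\le C_\delta r_1,\qquad d\mathcal N\le C_\delta r_1\frac{d\lambda}\lambda.\tag{20}
$$

**Sufficiency in (a).** The probability measure $r_1\,d\lambda/(2N\lambda)$ is the law of $e^Z/w_I$. Here $I$ is a uniform index, and $Z$ is independent with density $e^{-|z|}/2$.

If $\Delta_N\to0$, then $w_{I+p}/w_I\to1$ in probability for each fixed $p$. Since

$$
r_1(e^Z/w_I)\ge p\,e^{-|Z|}\,w_I/w_{I+p},
$$

the left side tends to infinity in probability. By (20) and Lemma 1, so does $r_1(\Lambda)$. Lemma 1 also bounds $q(\Lambda W)$ below in probability. Theorem 2, applied conditionally on $\Lambda$, gives convergence to $\mathrm{Sine}_1$.

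**Proof of (b).** Fix $s<1/4$. Define $\lambda'$ by $\mathcal N(\lambda')=\mathcal N(\lambda)+s$, and put

$$
p(\lambda)=\mathbb P\{n(\lambda'W)-n(\lambda W)\ge2\}.
$$

Then $p_N(s)=\mathbb Ep(\Lambda)+O(1/N)$. The point $\Lambda'$ exists outside an event of probability $O(1/N)$, and its law is within $O(1/N)$ of that of $\Lambda$ in total variation.

Given $\epsilon>0$, choose $\delta$ by Lemma 1 so that $q>\delta$ at both points, except with probability $\epsilon$. By Theorem 2 there is $M_1$ such that, for large $N$, we have $p(\lambda)\le p_*(s)+\epsilon$ whenever $r_1>M_1$ at either point.

For the remaining points, (19) and (20) give

$$
\mathbb P\{q(\Lambda W)>\delta,\ r_1(\Lambda)\le M_1,\ r_{1/2}(\Lambda)>M\}\le C_\delta M_1/M.
$$

Choose $M$ to make this smaller than $\epsilon$. It remains to bound $p(\lambda)$ along sequences for which $q>\delta$ and $r_{1/2}\le M$ at both $\lambda$ and $\lambda'$.

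Let $V=\lambda W$, $V'=\lambda'W$ and $k=\#\{j:v_j\le1\}$. Since the entries are ordered,

$$
v_{k-i}\le M^2/i^2,\qquad v_{k+i}^{-1}\le M^2/i^2\qquad(i\ge1).\tag{21}
$$

By (4), $k/N\ge\delta^2-o(1)$. So along a subsequence $V$ has a profile $a$ at $k$.

Let $k'\le k$ be the corresponding index for $V'$. We claim that $k-k'$ is bounded. Otherwise, along a subsequence, (21) for $V'$ gives $v'_{k-i}\to\infty$ for every fixed $i$. Choose $i$ with $a_{-i}\le1$, and raise only the entry $v_{k-i}$ to $v'_{k-i}$. The resulting matrix lies between $V$ and $V'$. By (18), it increases $\mathbb En$ by at least $1/4-o(1)$, contradicting $s<1/4$.

Thus, along a further subsequence, $V'$ has a profile $a'\ge a$ at the same $k$. The angles $\theta_i=\arctan a_i'-\arctan a_i$ sum to $\pi s$, by (18). In particular, $\tan\theta_i\le(1+Cs^2)\theta_i$. The polynomial $(\operatorname{Tr}T)^3-\operatorname{Tr}T^3$ has nonnegative coefficients. Theorem 3 and (13) therefore yield

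$$
\lim p(\lambda)\le\frac{\pi^2s^3}{36}(1+Cs^2)\Big[1-\sum_i\Big(\frac{\theta_i}{\pi s}\Big)^3\Big].\tag{22}
$$

Combining this with (1) and letting $\epsilon\to0$ proves (b).

**Proof of (c).** We find a positive fraction of the spectrum on which the last bracket in (22) stays below one. Constants in this part depend only on $c$.

Since $\Delta_N\ge c$, at least $cN/4$ indices $j\ge cN/4$ satisfy $w_{j+1}\ge e^{c/2}w_j$. The corresponding intervals

$$
I_j=(e^{-c/2}/w_j,\ 1/w_j]
$$

are disjoint, and $k=j$ on $I_j$. The function $r_{1/2}$ varies by a factor of at most two on each of them. By (19), at least $cN/8$ of these intervals satisfy $r_{1/2}\le128/c^2$ throughout. Let $\mathcal E_N$ be their union.

Every sequence $\lambda\in\mathcal E_N$ has a subsequence with a profile. For any such profile, $\alpha\ge c/4$, the entry $a_0$ lies between two positive constants, and $\sum_i\min(a_i,a_i^{-1})$ is bounded.

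Keep only the term $i=0$ in (18). For large $N$, it shows that each retained interval has $d\mathcal N$-mass at least $c_1>0$. It also shows that $\mathcal N(2\lambda)-\mathcal N(\lambda)\ge c_2>0$ on $\mathcal E_N$. In particular,

$$
\mathbb P(\Lambda\in\mathcal E_N)\ge cc_1/4.
$$

For $s<c_2$ and $\lambda\in\mathcal E_N$ we have $\lambda'\le2\lambda$. So (22) applies, with $a'=\varkappa a$ for some $\varkappa\in(1,2]$. Each angle

$$
\theta_i=\int_1^\varkappa\frac{a_i\,dx}{1+x^2a_i^2}
$$

is comparable to $(\varkappa-1)\min(a_i,a_i^{-1})$, with absolute constants. Hence $\theta_0/(\pi s)\ge c_3>0$. Use this on $\mathcal E_N$, and the proof of (b) on its complement. We obtain

$$
\limsup_Np_N(s)\le\frac{\pi^2s^3}{36}(1+Cs^2)\big(1-cc_1c_3^3/4\big),
$$

which proves (c).

**Necessity in (a).** If $\Delta_N$ does not tend to zero, then (c) applies along a subsequence. Convergence to $\mathrm{Sine}_1$ would give $p_N(s)\to p_*(s)$. For small $s$ this contradicts (1). ∎

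## VI. Conclusion

For Gaussian $H$, the Wigner–Dyson conclusion of [1] holds across the unfolded spectrum exactly when most consecutive eigenvalues of $W$ have ratio close to one. In terms of the condition number alone, the threshold is exponential in $N$. Beyond it, a positive fraction of the levels can be governed by Cauchy pencils, whose short-range repulsion is stronger than that of the GOE.

Gaussianity enters through the eigenvector formula and the Schur complement. We have not treated other entry distributions. It would also be interesting to compute the full correlation functions of the process obtained from $w_j=e^{cj}$.

## Appendix: A digression on Gaussian $2\times2$ determinants

Let $T\ge0$ be diagonal. By homogeneity assume $\operatorname{Tr}T=1$. Put

$$
p_l=\operatorname{Tr}T^l,\qquad h_j(x)=(1+2T_jx)^{-1},\qquad f(x)=\prod_jh_j(x)^{1/2}.
$$

We prove the identity

$$
\gamma(T)=1-p_3-3\sum_{i<j}T_iT_j(T_i-T_j)^2\int_0^\infty f\,h_ih_j\,dx.\tag{A1}
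$$

It gives the inequality used in Lemma 3, with equality when all nonzero entries of $T$ coincide.

The diagonal entries $\xi,\xi'$ of $S=Q^TTQ$ are independent. Each has Laplace transform $f$, and first three cumulants $1,\ 2p_2,\ 8p_3$. Set $\sigma=(\xi+\xi')/2$ and $d=(\xi-\xi')/2$. Rotation invariance gives $(d,S_{12})=\varrho(\cos\phi,\sin\phi)$, where $\phi$ is uniform and independent of $(\sigma,\varrho)$. Also $\det S=\sigma^2-\varrho^2$.

Comparison of power series shows that $(1-x^2)^{3/2}=\mathbb E_\phi\,\psi(x\cos\phi)$ for $|x|\le1$, where

$$
\psi(x)=\sum_{l\ge0}\frac{3x^{2l}}{(2l-1)(2l-3)}=1-\frac32x^2-\frac32x(1-x^2)\operatorname{artanh}x.
$$

Therefore

$$
\gamma(T)=\mathbb E\big[\sigma^3-\tfrac32\sigma d^2\big]-\tfrac38\mathcal I,\qquad\mathcal I=\mathbb E\big[\xi\xi'(\xi-\xi')\ln(\xi/\xi')\big].
$$

The cumulants give $\mathbb E\sigma^3=1+3p_2+2p_3$ and $\mathbb E\sigma d^2=p_2+2p_3$. So the first term is $1+\frac32p_2-p_3$.

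Let $A=\sum T_jh_j=-f'/f$ and $B=\sum T_j^2h_j$. The representation $\ln(\xi/\xi')=\int_0^\infty(e^{-x\xi'}-e^{-x\xi})\,dx/x$ gives

$$
\mathcal I=2\int_0^\infty\frac fx\big[(1+2p_2)A-A^2+A'\big]dx.
$$

Since $1-A=2xB$, we have $A'=-2B-2xB'$. Substituting,

$$
\mathcal I=4\int_0^\infty\Big[-(fB)'+f\,\frac{p_2A-B}x\Big]dx=4p_2+4\int_0^\infty f\,\frac{p_2A-B}x\,dx.
$$

Finally,

$$
p_2A-B=\sum_{i<j}T_iT_j(T_i-T_j)(h_j-h_i)=2x\sum_{i<j}T_iT_j(T_i-T_j)^2h_ih_j.
$$

The terms in $p_2$ cancel, and (A1) follows. ∎
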